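\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\fh}{\widehat f}
\newcommand{\fs}{f^\sharp}
\newcommand{\ms}{m^\sharp}
\newcommand{\W}[1]{W^{(#1)}}
\newcommand{\clip}[1]{[\![#1]\!]}

\title{Spectral Pruning without Error Amplification:\\
Minimax Compression Bounds for Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spectral pruning theorem of Suzuki et al.\ bounds the error of a pruned
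network through the degrees of freedom $N$ of its hidden layers. It keeps
$5N\log(80N)$ nodes per layer, and its bound can grow exponentially with the
depth even when every layer is a contraction. We show that $2N+1$ nodes suffice
to avoid any amplification by the pruning itself: errors propagate only through
the operator norms of the original weights, and the contributions of the layers
add in squares. The pruned network is found by a deterministic polynomial-time
method whose only parameters are the widths. We also prove that the bound is
minimax optimal, even among narrow networks with arbitrary weights. Its leading
constant is asymptotically exact, and for scalar ReLU networks with unit
operator norms and polynomial depth it is tight up to a constant factor at every
error level. Finally, we derive a generalization error bound with the new error
as its bias term.
\end{abstract}

\section{Introduction}
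The nodes in a hidden layer of a trained network are often close to linearly
dependent. Pruning exploits this by keeping a few nodes and reconstructing the
input of the next layer from them. For one layer this is a problem of linear
algebra. In a deep network, however, the retained nodes already carry the errors
of earlier layers, and the reconstruction may magnify those errors.

Suzuki et al.\ \cite{suzuki} analyzed this process through the \emph{degrees of
freedom} $N_\ell$ of layer $\ell$, a soft count of the covariance eigenvalues
above a level $\lambda_\ell$. Their main theorem compresses a network $\fh$ of
depth $L$ to a network $\fs$ of widths $5N_\ell\log(80N_\ell)$ with
\begin{equation}\label{eq:old}
\|\fh-\fs\|_n\le\sum_{\ell=2}^L
\Big(\lambda_\ell\prod_{k=\ell}^L\hat c\,R^2\zeta_k\Big)^{1/2}.
\end{equation}
Here $R$ is a rescaled bound on the row norms, which is at least the Frobenius
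norm of each weight matrix, $\hat c$ equals $20/3$ in their proof, and $\zeta_k$
depends on the selected nodes. The factor $\hat cR^2\zeta_k$ can exceed $N_k$
even for an orthogonal weight matrix. Later analyses use operator norms, but
their widths grow with the inherited error \cite{suzuki2} or with the Frobenius
norms and the inverse target error \cite{shamir}.

We show that neither cost is necessary. With widths $2N_\ell+1$, we obtain
\begin{equation}\label{eq:new}
\|\fh-\fs\|_n^2\le2\sum_{\ell=2}^L\lambda_\ell N_\ell
\prod_{k=\ell}^L\|\W k\|_\op^2 .
\end{equation}
The idea is as follows. Inherited error along the leading eigenvectors of the
covariance passes to the next layer, but it does not make node selection harder.
Error in the other directions makes selection harder, but the reconstruction
filters it out. With twofold oversampling the two effects together cost no more
than the inherited error. The paper has three results.
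\begin{itemize}
\item We prove a compression bound at all widths above $N_\ell+1$, for all
1-Lipschitz activations (Theorem~\ref{thm:main}). It includes \eqref{eq:new}.
\item We prove matching lower bounds, which determine the minimax compression
error asymptotically (Theorem~\ref{thm:lower}).
\item We derive a generalization error bound for the compressed network
(Theorem~\ref{thm:gen}) and show that its bias term cannot be avoided.
\end{itemize}

\section{Compression Problem and Pruning Algorithm}
Let $x_1,\dots,x_n\in\R^{m_1}$ be the training inputs and let $L\ge2$. The
trained network is $\fh=F_L$, where
\[
F_1(x)=\W1x+b^{(1)},\qquad \phi_\ell=\eta(F_{\ell-1}),\qquad
F_\ell=\W\ell\phi_\ell+b^{(\ell)}\quad(2\le\ell\le L),
\]
$\W\ell\in\R^{m_{\ell+1}\times m_\ell}$, and $\eta$ acts coordinatewise. For a
vector-valued function $g$, let $[g]$ be the matrix with rows
$g(x_i)^\top/\sqrt n$, and put $\|g\|_n=\|[g]\|_\F$. With
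$\Phi_\ell=[\phi_\ell]$, the noncentered covariance of layer $\ell$ is
$\Sigma_\ell=\Phi_\ell^\top\Phi_\ell$. Given integers
$\ms_2,\dots,\ms_L\ge2$, we wish to keep at most $\ms_\ell$ nodes of layer
$\ell$.

\subsection{Algorithm Description}
Set $\widetilde F_1=F_1$ and perform three steps for $\ell=2,\dots,L$.

\medskip\noindent\textbf{(i) Candidates and target.}
The candidates $\widetilde\phi_\ell=\eta(\widetilde F_{\ell-1})$ come from the
network pruned so far, and the target comes from the original network:
\[
X=[\widetilde\phi_\ell],\qquad Y=\Phi_\ell W^{(\ell)\top},\qquad m=\ms_\ell .
\]
Let $X_J$ consist of the columns indexed by $J$, and let $\Pi_J$ be the
orthogonal projection onto their span.

\medskip\noindent\textbf{(ii) Selection.}
If $X$ has rank at most $m$, let $J_\ell$ index a basis of its columns.
Otherwise, consider a random $m$-element set $J$ with probability proportional
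to $\det(X_J^\top X_J)$, and define
\[
\mathcal L(J_0)=\EE\big[\|(\Id-\Pi_J)Y\|_\F^2\,\big|\,J\supset J_0\big]
\]
for sets $J_0$ of at most $m$ linearly independent columns. Starting from the
empty set, repeatedly add the index that minimizes $\mathcal L$. Let $J_\ell$ be
the set obtained after $m$ steps. No sampling is needed, because $\mathcal L$
has a closed form (Appendix~\ref{app:main}).

\medskip\noindent\textbf{(iii) Reconstruction.}
Put $A_\ell=(X_{J_\ell}^+\Phi_\ell)^\top$, where $+$ denotes the pseudoinverse,
and
$\widetilde F_\ell=\W\ell A_\ell\widetilde\phi_{\ell,J_\ell}+b^{(\ell)}$.
Then $[F_\ell-\widetilde F_\ell]=(\Id-\Pi_{J_\ell})Y$.

\medskip
The output is $\fs=\widetilde F_L$. It has weights
$\W\ell_{J_{\ell+1},:}A_\ell$ and biases $b^{(\ell)}_{J_{\ell+1}}$, where
$A_1=\Id$ and $J_{L+1}$ contains all outputs. Thus it is a pruned network of the
same form as in \cite{suzuki}.

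\section{Compression Accuracy and Generalization Error}
We first bound the approximation error, then show that the bound is optimal, and
finally turn to the population risk. The first step needs only the following
condition.

\begin{Assumption}\label{ass:lip}
The activation of every node is 1-Lipschitz. It may differ from node to node.
\end{Assumption}

\subsection{Approximation Error Analysis}
For $\lambda_\ell>0$, define
\[
K_\ell=\Sigma_\ell(\Sigma_\ell+\lambda_\ell\Id)^{-1},\qquad
N_\ell=N_\ell(\lambda_\ell)=\Tr K_\ell,\qquad
N'_\ell=\Tr[\W\ell K_\ell W^{(\ell)\top}].
\]
These are the degrees of freedom and the output aware degrees of freedom of
\cite{suzuki}. Both refer to the original network. Write
$\nu_\ell=\ms_\ell-1-N_\ell$ for the spare width. When it is positive, put
\[
\gamma_\ell=\max\Big\{\|\W\ell K_\ell W^{(\ell)\top}\|_\op,\
\frac{\|\W\ell K_\ell\|_\F^2}{\nu_\ell}\Big\},\qquad
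c_\ell=1+\min\Big\{1,\frac{N_\ell}{\nu_\ell}\Big\}.
\]

\begin{Theorem}[Compression without error amplification]\label{thm:main}
Under Assumption~\ref{ass:lip}, the network $\fs$ satisfies
\begin{equation}\label{eq:main}
\|\fh-\fs\|_n^2\le\delta^2:=\sum_{\ell=2}^L c_\ell\lambda_\ell N'_\ell
\prod_{k=\ell+1}^L\gamma_k
\end{equation}
simultaneously for all $\lambda_2,\dots,\lambda_L>0$ such that every $\nu_\ell$
is positive. It is computed with a number of arithmetic operations and
activation evaluations polynomial in $n$ and the size of $\fh$.
\end{Theorem}

\begin{Corollary}\label{cor}
Suppose also that $\|\W\ell\|_\F\le R$ and $\|\W\ell\|_\op\le s_\ell$ for
$\ell\ge2$, where $s_\ell>0$.

\noindent(a) If $\ms_\ell\ge N_\ell+2$ for all $\ell$, then
\[
\|\fh-\fs\|_n^2\le2\sum_{\ell=2}^L\lambda_\ell\prod_{k=\ell}^LN'_k
\le2\sum_{\ell=2}^LR^{2(L-\ell+1)}\lambda_\ell .
\]
(b) If $\ms_\ell\ge2N_\ell+1$ for all $\ell$, then
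\[
\|\fh-\fs\|_n^2\le\sum_{\ell=2}^L\frac{\ms_\ell-1}{\ms_\ell-1-N_\ell}\,
\lambda_\ell\min\Big\{N_\ell,\frac{R^2}{s_\ell^2}\Big\}\prod_{k=\ell}^Ls_k^2 .
\]
(c) Let $r_\ell\ge1$ be integers, and let $\tau_\ell$ be the sum of all but the
$r_\ell$ largest eigenvalues of $\Sigma_\ell$. If $\ms_\ell\ge4r_\ell+1$ for all
$\ell$, then
$\|\fh-\fs\|_n^2\le4\sum_{\ell=2}^L\tau_\ell\prod_{k=\ell}^Ls_k^2$.
\end{Corollary}

Appendix~\ref{app:main} contains the proofs. Part (a) is the direct counterpart
of \eqref{eq:old}. It removes the logarithm from the width, removes the factor
$\hat c$ per layer, and adds the errors in squares. The quantity $N'_k$ takes
the place of $R^2\zeta_k$. The definition of $\zeta_k$ gives
$R^2\zeta_k\ge m_{k+1}\sum_jq_j(\W kK_kW^{(k)\top})_{jj}$ for a probability
vector $q$ determined by the nodes selected in \cite{suzuki}, and uniform $q$
makes the right side equal to $N'_k$. Because of this dependence on $q$, the two
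quantities are not ordered in every instance. If each $\zeta_k$ is replaced by
the upper bound $1$ used in the generalization analysis of \cite{suzuki}, then
(a) is always stronger.

Part (b) changes the dependence on depth. Suppose that the weights between
hidden layers are orthogonal, the output weight has unit norm,
$\lambda_\ell=\lambda$, $N_\ell=N\ge1$, and the matrices
$\W\ell K_\ell W^{(\ell)\top}$ have constant diagonal. Each orthogonal layer
then contributes a factor of at least $20N/3$ to the products in
\eqref{eq:old}, whereas (b) bounds the squared error by $2L\lambda N$.

The width in (a) cannot be lowered to $N_\ell-2$. To see this, take a ReLU
network with $k\times k$ identity weights and the inputs
$T\mathbf e_1,\dots,T\mathbf e_k$. Then $N_\ell<k$, and the bound in (a) stays
bounded as $T\to\infty$. A network whose last hidden layer has $k-2$ nodes has
an output matrix of rank at most $k-1$, so its squared error is at least
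$T^2/k$.

\subsection{Minimax Optimality}
Fix $L$, positive numbers $\lambda_\ell,s_\ell,\bar N_\ell$, and widths
$\ms_\ell$, for $2\le\ell\le L$. Consider networks of depth $L$ in which each
activation is ReLU or the absolute value, and define
\[
\mathcal E=\sup_{\fh,\,(x_i)}\ \inf_g\|\fh-g\|_n^2,\qquad
\Delta=\sum_{\ell=2}^L\lambda_\ell\bar N_\ell\prod_{k=\ell}^Ls_k^2 .
\]
The supremum is over finite samples and networks of any dimensions with
$\|\W\ell\|_\op\le s_\ell$ and $N_\ell(\lambda_\ell)\le\bar N_\ell$ for
$\ell\ge2$. The infimum is over all networks with hidden widths at most
$\ms_\ell$. Their weights are unrestricted, so $\mathcal E$ also limits
fine-tuning and distillation.

\begin{Theorem}[Minimax compression error]\label{thm:lower}
(i) If $\bar N_*:=\min_\ell\bar N_\ell\ge9$ and $\ms_\ell\ge2\bar N_\ell+1$ for
all $\ell$, then
\[
\Big(1-\frac3{\sqrt{\bar N_*}}\Big)\Delta\ \le\ \mathcal E\ \le\
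\Big(\max_\ell\frac{\ms_\ell-1}{\ms_\ell-1-\bar N_\ell}\Big)\Delta .
\]
(ii) For every $a\ge1$ there are $\kappa_a>0$ and $N_0$ with the following
property. Let $N\ge N_0$ and $L\ge3$ be integers, let $\lambda>0$, and let
$\mathcal G$ be a class of real functions on $\R^N$ with pseudo-dimension at
most $N^a$. There are a sample of unit vectors and a ReLU network $\fh$ of depth
$L$, with scalar output, zero biases, all operator norms at most $1$ and all
$N_\ell(\lambda)\le N$, such that
\[
\inf_{g\in\mathcal G}\|\fh-g\|_n^2\ge\kappa_a\min\{1,L\lambda N\}.
\]
\end{Theorem}

The proof is in Appendix~\ref{app:lower}. By (i),
$\mathcal E=(1+o(1))\Delta$ when $1\ll\bar N_\ell\ll\ms_\ell$, uniformly in the
depth, the norms and the levels $\lambda_\ell$.

Part (ii) shows that the order of the bound does not rely on vector outputs,
large inputs or the absolute value. For every network obeying its constraints,
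our method has squared error at most $\min\{1,2L\lambda N\}$ at width $2N+1$.
(The bound $1$ holds because the final residual is a projection of $[\fh]$.) If
$L$ is polynomial in $N$, no fixed polynomial width improves this worst case by
more than a constant factor, which depends on the degrees of the polynomials.

\subsection{Generalization Error Analysis}
Now let $(x_i,y_i)_{i=1}^n$ be i.i.d., and let $\fh$ depend on them arbitrarily.
For a loss $\psi$, write $\Psi(f)=\EE\,\psi(y,f(x))$ and
$\widehat\Psi(f)=\frac1n\sum_i\psi(y_i,f(x_i))$. Fix $M>0$, and let $\clip f$ be
the truncation of $f$ to $[-M,M]$.

\begin{Assumption}\label{ass:gen}
The output is scalar. All nodes use one fixed activation, with
$\eta(au)=a\eta(u)$ for $a>0$. The loss is $\rho$-Lipschitz in its second
argument, and $0\le\psi(y,u)\le B_\psi$ for $|u|\le M$.
\end{Assumption}

With $\ms_1=m_1$ and $\ms_{L+1}=1$, put
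\[
S=\sum_{\ell=1}^L(\ms_\ell+1)\ms_{\ell+1},\qquad
\Gamma=\delta+\sum_{\ell=1}^L\|F_\ell\|_n\prod_{k=\ell+1}^L\sqrt{\gamma_k}.
\]
Appendix~\ref{app:gen} defines a second network $f^\flat$, with the same width
bounds, by adding a rounding step to the algorithm.

\begin{Theorem}[Generalization error of the compressed network]\label{thm:gen}
Under Assumptions~\ref{ass:lip} and~\ref{ass:gen}, there is a universal constant
$C$ such that, for $t>0$, with probability at least $1-2e^{-t}$,
\[
\Psi(\clip g)\le\widehat\Psi(\clip\fh)+\rho\delta
+C(B_\psi+\rho M)\sqrt{\frac{S\Lambda+t}{n}}
\]
holds for $g=\fs$ with $\Lambda=L\log S$, and for $g=f^\flat$ with
$\Lambda=\log\big(nL(1+\Gamma/M)\big)$. The bound is uniform over all widths and
levels allowed in Theorem~\ref{thm:main}.
\end{Theorem}

Compared with Theorem~2 of \cite{suzuki}, the bias \eqref{eq:old} is replaced by
$\delta$, and the number of parameters between two hidden layers falls by a
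factor of order $\log N_\ell\log N_{\ell+1}$. Their bound contains a logarithm
of a product of norms in place of $\Lambda$, and has no $\log n$ or $\log S$.
The new bias term is unavoidable for any estimator.

\begin{Proposition}\label{prop:bias}
Let $a,N,L,\lambda$ be as in Theorem~\ref{thm:lower}(ii), and let $n\le N^a$.
For every estimator $g$ based on $n$ observations, there is a distribution such
that every sample is interpolated by a network obeying the constraints of
Theorem~\ref{thm:lower}(ii), while
$\EE|y-g(x)|\ge\kappa'_a\min\{1,L\lambda N\}^{1/2}$. Here $\kappa'_a>0$ depends
only on $a$, and the expectation includes the sample.
\end{Proposition}

\section{Relation to Existing Work}
Besides \cite{suzuki}, the closest work is that of Suzuki, Abe and Nishimura
\cite{suzuki2}, who also prune from the input forward. They keep $5N\log(80N)$
nodes, where $N$ now refers to the partly compressed network, and their bound on
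this $N$ grows with the inherited error. The widths in Theorem~\ref{thm:main}
are valid however large that error is. They also treat the generalization error
of the uncompressed network, which we do not.

Fitting original targets from already pruned activations is an established idea
\cite{he,halabi}. The guarantee of El Halabi et al.\ \cite{halabi} involves the
fraction of nodes kept and a submodularity ratio. Mariet and Sra \cite{mariet}
introduced determinantal pruning, and Chee et al.\ \cite{chee} use interpolative
decompositions. Our selection step is volume sampling \cite{drvw}, derandomized
as in \cite{dr,gs}. Lemma~\ref{lem:select} is a convenient form of known results
on volume sampling \cite{gs,bbc,dkm}, which already remove the logarithm for a
single layer. The main new ingredients are the perturbation inequality of
Lemma~\ref{lem:noise} and the construction that makes the errors of all layers
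accumulate. That construction builds on a device of Vardi, Shamir and Srebro
\cite{vardi}, who fit arbitrary labels at bounded operator norm by rectifying
sign vectors. Lower bounds on approximation through the pseudo-dimension are
classical \cite{mr}.

Other compression theorems do not use the covariance spectrum. Wang, Wang and
Ziyin \cite{wang} give uniform bounds for analytic activations, with widths
whose exponent is the effective input dimension. Shamir \cite{shamir} compresses
bias-free networks with unit operator norms, Frobenius norms at most $R$ and
inputs in the unit ball. He reaches squared error $\varepsilon$ at hidden width
$O(R^2\log(2LR)+R^2/\varepsilon)$, by charging the error of each layer to the
norm lost there. Combining his telescoping argument with Lemma~\ref{lem:select}
shows that our $\fs$ has this guarantee too, without the logarithmic term.

\begin{Proposition}\label{prop:frob}
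Suppose that Assumption~\ref{ass:lip} holds, $\eta(0)=0$, and all biases vanish.
If $\|\W\ell\|_\op\le1$, $\|\W\ell\|_\F\le R$ and $\ms_\ell=m>2R^2+1$ for
$\ell\ge2$, then $\|\fh-\fs\|_n^2\le R^2\|F_1\|_n^2/(m-1-2R^2)$.
\end{Proposition}

\section{Conclusion}
Twice the degrees of freedom, plus one node, is enough width to prune a deep
network without amplifying earlier errors. The resulting bound is minimax
optimal under constraints on the operator norms and the degrees of freedom. This
optimality concerns the worst case, and a particular network may be more
compressible. We have not evaluated the method numerically. We also do not know
whether the oversampling factor two is necessary in Corollary~\ref{cor}(b).

\appendix
\begin{center}\Large\bf Appendix\end{center}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{Preparation of lemmas}
We use the ridge regression identity
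\begin{equation}\label{eq:ridge}
\min_B\big\{\|Y-XB\|_\F^2+r\|B\|_\F^2\big\}
=r\,\Tr[Y^\top(XX^\top+r\Id)^{-1}Y]\qquad(r>0).
\end{equation}

\begin{Lemma}\label{lem:select}
For any $X,Y$ and $m\ge2$, step (ii) takes polynomially many arithmetic
operations. Its output $J$ satisfies, for some $r\ge0$ and all matrices $A,B$ of
compatible sizes,
\[
\|(\Id-\Pi_J)Y\|_\F^2\le\|Y-XB\|_\F^2+r\|B\|_\F^2,\qquad
r\,(m-1-\|A\|_\F^2)\le\|X-XA\|_\F^2 .
\]
\end{Lemma}

\begin{proof}
If $X$ has rank at most $m$, take $r=0$. Otherwise write
$XX^\top=\sum_{i=1}^n\mu_iu_iu_i^\top$ with orthonormal $u_i$. Let $e_k$ be the
$k$-th elementary symmetric polynomial, applied to the eigenvalues when its
argument is a matrix. Let $\mu_{-i}$ be $\mu$ with entry $i$ deleted.

For a vector $y$, the number $\det(X_J^\top X_J)\|(\Id-\Pi_J)y\|^2$ is the Gram
determinant of $(X_J,y)$. By the Cauchy--Binet formula, its sum over $|J|=m$ is
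\[
e_{m+1}(XX^\top+yy^\top)-e_{m+1}(XX^\top)=\sum_i(u_i^\top y)^2e_m(\mu_{-i}).
\]
The equality follows by expanding $\det(\Id+tXX^\top+tyy^\top)$ in $t$. Also
$\sum_J\det(X_J^\top X_J)=e_m(\mu)$. Hence
\begin{equation}\label{eq:vs}
\mathcal L(\emptyset)=\sum_i\frac{e_m(\mu_{-i})}{e_m(\mu)}\|Y^\top u_i\|^2 .
\end{equation}
By the Schur complement formula, $\mathcal L(J_0)$ is the same expression for
$(\Id-\Pi_{J_0})X$, $(\Id-\Pi_{J_0})Y$ and $m-|J_0|$. It can therefore be
computed from coefficients of characteristic polynomials, which proves the claim
on the running time. Moreover, $\mathcal L(J_0)$ is a convex combination of the
values $\mathcal L(J_0\cup\{j\})$, $j\notin J_0$, with weights
$\Pr(j\in J\mid J\supset J_0)/(m-|J_0|)$. So the greedy steps never increase
$\mathcal L$, and the final squared residual is at most \eqref{eq:vs}.

Put $r=e_m(\mu)/e_{m-1}(\mu)$ and
$(a_i,b_i,c_i)=(e_m(\mu_{-i}),e_{m-1}(\mu_{-i}),e_{m-2}(\mu_{-i}))$. These
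numbers are positive because the rank exceeds $m$. Newton's inequalities give
$a_ic_i\le b_i^2$, so
\[
\frac{a_i}{b_i}\le r=\frac{a_i+\mu_ib_i}{b_i+\mu_ic_i}\le\frac{b_i}{c_i}.
\]
Together with Euler's identity $\sum_i\mu_ic_i=(m-1)e_{m-1}(\mu)$, this yields
\[
\frac{e_m(\mu_{-i})}{e_m(\mu)}=\frac{a_i}{a_i+\mu_ib_i}\le\frac r{r+\mu_i},
\qquad
m-1=\sum_i\frac{\mu_ic_i}{b_i+\mu_ic_i}\le\sum_i\frac{\mu_i}{r+\mu_i}.
\]
The first inequality, \eqref{eq:vs} and \eqref{eq:ridge} give the first
assertion. The second inequality and \eqref{eq:ridge} with $Y=X$ give the
second.
\end{proof}

The next lemma bounds the two effects of an inherited error $E$ jointly. The
coefficient of $\|E\|_\F^2$ does not depend on $\theta$, which is what prevents
amplification.

\begin{Lemma}\label{lem:noise}
Let $X=\Phi+E$, $\Sigma=\Phi^\top\Phi$ and $K=\Sigma(\Sigma+\lambda\Id)^{-1}$
with $\lambda>0$. If $\gamma\ge\|WKW^\top\|_\op$ and $0\le\theta<\gamma$, then
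\[
\|(\Phi-XK)W^\top\|_\F^2+\theta\|X(\Id-K)\|_\F^2
\le\gamma\|E\|_\F^2+\lambda\Tr[WKW^\top]
+\frac{\lambda\gamma\theta}{\gamma-\theta}\Tr[K-K^2].
\]
\end{Lemma}

\begin{proof}
By continuity we may assume $\gamma>\|WKW^\top\|_\op$. Dividing $\Phi$ and $E$
by $\sqrt\lambda$, $W$ by $\sqrt\gamma$ and $\theta$ by $\gamma$, we may also
assume $\lambda=\gamma=1$. Put
\[
\mathsf C=K^{1/2},\qquad\mathsf S=(\Id-K)^{1/2},\qquad
G=\mathsf CW^\top W\mathsf C .
\]
Then $0\preceq G\prec\Id$ and $\Tr G=\Tr[WKW^\top]$. Write $\Phi=U\Sigma^{1/2}$
with $U^\top U\preceq\Id$, so that $\Phi\mathsf S=U\mathsf C$. Define
\[
P=U\mathsf S-E\mathsf C,\qquad Q=U\mathsf C+E\mathsf S .
\]
Since $\mathsf C$ and $\mathsf S$ commute and $\mathsf C^2+\mathsf S^2=\Id$,
\begin{gather*}
\Phi-XK=P\mathsf C,\qquad X(\Id-K)=Q\mathsf S,\\
P\mathsf S+Q\mathsf C=U,\qquad
\|P\|_\F^2+\|Q\|_\F^2=\|U\|_\F^2+\|E\|_\F^2 .
\end{gather*}
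Thus the left side of the claim, minus $\|E\|_\F^2$, equals
\begin{equation}\label{eq:excess}
\|U\|_\F^2-\Tr[P(\Id-G)P^\top]-\Tr[Q(\Id-\theta\mathsf S^2)Q^\top].
\end{equation}
By the formula for the least-norm solution of a linear system, the minimum of
the sum of these two traces subject to $P\mathsf S+Q\mathsf C=U$ is
$\Tr[UH^{-1}U^\top]$, where
\begin{gather*}
H=\mathsf S(\Id-G)^{-1}\mathsf S+\mathsf C(\Id-\theta\mathsf S^2)^{-1}\mathsf C
=\Id+T_1+T_2,\\
T_1=\mathsf SG(\Id-G)^{-1}\mathsf S\succeq0,\qquad
T_2=\theta\,\mathsf C^2\mathsf S^2(\Id-\theta\mathsf S^2)^{-1}\succeq0 .
\end{gather*}
Since $U^\top U\preceq\Id$ and $H\succeq\Id+T_1\succeq\Id$, the quantity
\eqref{eq:excess} is at most
\[
\Tr[\Id-H^{-1}]=\Tr[T_1H^{-1}]+\Tr[T_2H^{-1}]
\le\Tr[T_1(\Id+T_1)^{-1}]+\Tr T_2 .
\]
Let $g_j$ be the $j$-th largest eigenvalue of $G$. As $\|\mathsf S\|_\op\le1$,
the $j$-th largest eigenvalue of $T_1$ is at most $g_j/(1-g_j)$. The first term
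on the right is therefore at most $\sum_jg_j=\Tr G$. Finally,
$T_2\preceq\frac\theta{1-\theta}(K-K^2)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} and its consequences}
\textbf{One layer.}
We show that, for an arbitrary function $\widetilde F_{\ell-1}$, steps
(i)--(iii) give
\begin{equation}\label{eq:step}
\|F_\ell-\widetilde F_\ell\|_n^2\le
\gamma_\ell\|F_{\ell-1}-\widetilde F_{\ell-1}\|_n^2+c_\ell\lambda_\ell N'_\ell .
\end{equation}
Drop the layer index and put $E=X-\Phi$. Assumption~\ref{ass:lip} gives
$\|E\|_\F\le\|F_{\ell-1}-\widetilde F_{\ell-1}\|_n$. Let $g=\|WK\|_\F^2$ and
$D=\Tr[K-K^2]\le N$. Since $g=\Tr[(K^{1/2}W^\top WK^{1/2})K]$,
\begin{equation}\label{eq:g}
g\le N',\qquad g\le\|WKW^\top\|_\op\,N .
\end{equation}
If $g=0$, then $W\Sigma=0$, so $Y=0$ and \eqref{eq:step} is trivial. Otherwise
$K\ne0$, and $D>0$ because $K\prec\Id$.

Apply Lemma~\ref{lem:select} with $A=K$ and $B=KW^\top$. As
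$m-1-\|K\|_\F^2=\nu+D$, we get
\[
\|F_\ell-\widetilde F_\ell\|_n^2\le
\|(\Phi-XK)W^\top\|_\F^2+\theta\|X(\Id-K)\|_\F^2,\qquad
\theta=\frac g{\nu+D}<\gamma .
\]
By Lemma~\ref{lem:noise}, the right side is at most
\[
\gamma\|E\|_\F^2+\lambda N'+\lambda g\,\frac D{\nu+D-g/\gamma}.
\]
We have $g/\gamma\le\min\{\nu,N\}$ by the definition of $\gamma$ and
\eqref{eq:g}. So the last fraction is always at most $1$, and for $\nu>N$ it is
at most $D/(\nu-N+D)\le N/\nu$. Since $g\le N'$, this proves \eqref{eq:step}.

\medskip\noindent\textbf{All layers.}
Iterating \eqref{eq:step} from $\widetilde F_1=F_1$ gives \eqref{eq:main}. The
running time follows from Lemma~\ref{lem:select}. \qed

\begin{proof}[Proof of Corollary \ref{cor}]
In (a), $\nu_\ell\ge1$, so $\gamma_\ell\le N'_\ell\le R^2$ by \eqref{eq:g}. In
(b), $\nu_\ell\ge N_\ell$ and $\nu_\ell>0$, so $\gamma_\ell\le s_\ell^2$ by
\eqref{eq:g}, and $c_\ell=(\ms_\ell-1)/\nu_\ell\le2$. Also
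$N'_\ell\le\min\{s_\ell^2N_\ell,R^2\}$. For (c), every
$\lambda_\ell>\tau_\ell/r_\ell$ satisfies
$N_\ell\le r_\ell+\tau_\ell/\lambda_\ell\le2r_\ell$. Apply (b) and let
$\lambda_\ell\downarrow\tau_\ell/r_\ell$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:frob}]
Use Lemma~\ref{lem:select} with $B=W^\top$ and $A=W^\top W$. Put
$Z=(\Id-W^\top W)^{1/2}$ and $\theta=R^2/(m-1-R^2)<1$. Then $\|A\|_\F^2\le R^2$
and $\|X-XA\|_\F\le\|XZ\|_\F$, so
\[
\|F_\ell-\widetilde F_\ell\|_n^2\le\|EW^\top\|_\F^2+\theta\|(\Phi+E)Z\|_\F^2
\le\|EW^\top\|_\F^2+\|EZ\|_\F^2+\frac\theta{1-\theta}\|\Phi Z\|_\F^2 .
\]
The first two terms sum to
$\|E\|_\F^2\le\|F_{\ell-1}-\widetilde F_{\ell-1}\|_n^2$. Moreover,
$\|\Phi Z\|_\F^2=\|\phi_\ell\|_n^2-\|F_\ell\|_n^2
\le\|F_{\ell-1}\|_n^2-\|F_\ell\|_n^2$. Summing over $\ell$ proves the claim.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

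\subsection{Preparation of lemmas}
We use two known facts. Throughout, $C$ denotes a universal constant.
\begin{itemize}
\item[(F1)] The scalar networks of a fixed architecture, with depth $L$,
$S\ge2$ parameters and a fixed two-piece linear activation, have
pseudo-dimension at most $CSL\log S$ \cite{bhlm}.
\item[(F2)] A class of $[0,1]$-valued functions with pseudo-dimension at most
$V$, where $V\ge1$, satisfies
$\EE\sup_g|\frac1n\sum_i\epsilon_ig(x_i)|\le C\sqrt{V/n}$ for independent random
signs $\epsilon_i$ and any points $x_i$. This is Dudley's entropy bound combined
with the packing bound of \cite{haussler}.
\end{itemize}
Recall also that composition with a nondecreasing function does not increase the
pseudo-dimension.

\begin{Lemma}\label{lem:labels}
Let $\mathcal G$ have pseudo-dimension at most $V$, where $V\ge1$. For
independent Bernoulli$(\pi)$ variables $y_i$ and any $v\ge0$,
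\[
\EE\inf_{g\in\mathcal G}\frac1n\sum_i(g(x_i)-vy_i)^2
\ge v^2\big(\pi(1-\pi)-C\sqrt{V/n}\big).
\]
\end{Lemma}

\begin{proof}
By scaling and truncation, assume $v=1$ and $0\le g\le1$. We have
$(g-y)^2\ge(y-\pi)^2-2(g-\pi)(y-\pi)$. So the left side is at least
$\pi(1-\pi)-2\,\EE\sup_g\frac1n\sum_ig(x_i)(y_i-\pi)$. Symmetrization,
contraction and (F2) bound the last expectation.
\end{proof}

An \emph{$(\alpha,\beta)$-separator} consists of nonnegative unit vectors
$x_1,\dots,x_n\in\R^d$, matrices $A,B$ of operator norm at most $1$, and a
vector $b$, such that
\[
z_i=\relu(Ax_i+b)\quad\text{satisfies}\quad
\|z_i\|\le\alpha,\qquad Bz_i=\beta\mathbf e_i\in\R^n .
\]

\begin{Lemma}\label{lem:sep}
(a) For every $n\ge2$ there is a separator with $d=2$ and $\alpha=\beta>0$.

\noindent(b) For even $p\ge2$ and $k\ge1$ there is a separator with $d=pk$,
$n=k^p$, $b=0$, $\alpha=1$ and $\beta=p^{-1/2}2^{1-p}\binom{p-2}{p/2-1}$.
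\end{Lemma}

\begin{proof}
(a) Take distinct nonnegative unit vectors, and put
$s=\max_{i\ne j}x_i^\top x_j<1$. Let $A$ have rows $x_j^\top/\sqrt n$, let every
entry of $b$ be $-s/\sqrt n$, and let $B=\Id$. Then
$z_i=(1-s)\mathbf e_i/\sqrt n$.

(b) Split $\{1,\dots,d\}$ into $p$ groups of size $k$. For each set $I$ with one
element from every group, let $x_I=p^{-1/2}\mathbf 1_I$. Let $A$ have rows
$2^{-d/2}\xi^\top$ for $\xi\in\{\pm1\}^d$, and let
$B_{I,\xi}=(-1)^{p/2-1}2^{-d/2}\prod_{j\in I}\xi_j$. Then $A$ has orthonormal
columns, $B$ has orthonormal rows, and for uniform $\xi$,
\[
(Bz_{I'})_I=(-1)^{p/2-1}p^{-1/2}\,
\EE\Big[\prod_{j\in I}\xi_j\cdot\relu\Big(\sum_{j\in I'}\xi_j\Big)\Big].
\]
This vanishes if $I\ne I'$, because some sign then occurs only in the product.
For $I=I'$, first average over two of the signs. If the other $p-2$ signs sum to
the even integer $u$, the result is their product times
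\[
\tfrac14\big(\relu(u+2)-2\relu(u)+\relu(u-2)\big)=\tfrac12\mathbf 1\{u=0\}.
\]
The event $u=0$ has probability $2^{2-p}\binom{p-2}{p/2-1}$, and on it the
product is $(-1)^{p/2-1}$. This gives $\beta$.
\end{proof}

The following network recomputes the label of its input at every layer and adds
the result to a running total.

\begin{Lemma}\label{lem:net}
Take a separator, nonnegative vectors $y_i\in\R^q$ with $\|y_i\|\le1$, and
numbers $a_2,\dots,a_L\ge0$. Put $a_1=t_0=0$ and
$t_\ell=(\sum_{k=1}^\ell a_k^2)^{1/2}$. Let $(\sigma,\omega)$ be
$(\relu,\frac12)$ or $(|\cdot|,1)$. There is a network of depth $L$ with
activations $\relu$ and $\sigma$, with $\|\W1\|_\op\le t_L$ and
$\|\W\ell\|_\op\le1$ for $\ell\ge2$, such that
\[
\fh(x_i)=(\omega\beta t_{L-1}y_i,\ \beta a_L\mathbf e_i),\qquad
N_\ell(\lambda)\le d+q+
\frac{\alpha^2a_\ell^2+\beta^2a_{\ell-1}^2\mathbf 1\{\sigma=\relu\}}\lambda .
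\]
The last bound holds for every $\lambda>0$ and every sample drawn from the
points $x_i$. If $b=0$, all biases vanish.
\end{Lemma}

\begin{proof}
In $\R^{2^n}$, let $h_i=2^{-n/2}(\xi_i)_{\xi\in\{\pm1\}^n}$ and
$o=2^{-n/2}\mathbf 1$. The $h_i$ are orthonormal, and
$o^\top\sigma(h_i)=\omega$. Define $T\mathbf e_i=h_i\otimes y_i$ and
$O=o^\top\otimes\Id_q$. Both are contractions. Put
$u_\ell=(t_L^2-t_\ell^2)^{1/2}$. We arrange that, for $2\le\ell\le L$,
\begin{equation}\label{eq:blocks}
\phi_\ell(x_i)=\big(u_\ell x_i,\ \ a_\ell z_i,\ \
\beta a_{\ell-1}\sigma(h_i)\otimes y_i,\ \ \omega\beta t_{\ell-2}y_i\big),
\end{equation}
where the third block uses $\sigma$ and the others use ReLU.

Take $F_1(x)=(u_2x,a_2(Ax+b),0,0)$. Its linear part has norm at most
$(u_2^2+a_2^2)^{1/2}=t_L$. For $2\le\ell<L$, let $F_\ell$ map the blocks
$(v_1,v_2,v_3,v_4)$ of $\phi_\ell$ to
\[
\Big(\frac{u_{\ell+1}}{u_\ell}v_1,\ \
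\frac{a_{\ell+1}}{u_\ell}Av_1+a_{\ell+1}b,\ \ TBv_2,\ \
\frac{a_{\ell-1}}{t_{\ell-1}}Ov_3+\frac{t_{\ell-2}}{t_{\ell-1}}v_4\Big),
\]
with $0/0=0$. We have $u_{\ell+1}^2+a_{\ell+1}^2=u_\ell^2$ and
$a_{\ell-1}^2+t_{\ell-2}^2=t_{\ell-1}^2$. Hence the linear part is a direct sum
of three contractions, acting on $v_1$, on $v_2$ and on $(v_3,v_4)$. The same
identities and positive homogeneity give \eqref{eq:blocks} by induction. Let the
output consist of the fourth expression above with $\ell=L$, followed by $Bv_2$.
This map is again a contraction, and it has the stated values.

Applying \eqref{eq:ridge} with $X=Y=\Phi_\ell$ and the orthogonal projection
onto a subspace $\mathcal V$ as coefficient matrix gives
\[
N_\ell(\lambda)\le\dim\mathcal V+
\max_i\mathrm{dist}(\phi_\ell(x_i),\mathcal V)^2/\lambda .
\]
For $\sigma=\relu$, let $\mathcal V$ consist of the first and fourth blocks. For
$\sigma=|\cdot|$ we have $\sigma(h_i)=o$, so the last two blocks together lie in
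a fixed linear image of $\R^q$. Let $\mathcal V$ be the sum of this image and
the first block. Both choices give the stated bound.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower} and Proposition \ref{prop:bias}}
\textbf{Part (i).}
The upper bound is Corollary~\ref{cor}(b). For the lower bound, put
$\bar s_\ell=\prod_{k=\ell}^Ls_k$ and $\bar s_{L+1}=1$. In any network, we may
multiply $\W\ell$ by $s_\ell$ for $\ell\ge2$, divide $\W1$ by $\bar s_2$, and
divide $b^{(\ell)}$ by $\bar s_{\ell+1}$. This preserves the output and divides
$\phi_\ell$ by $\bar s_\ell$. Replacing $\lambda_\ell$ by
$\lambda_\ell\bar s_\ell^2$ therefore reduces the claim to the case $s_\ell=1$.

Let $q=\lceil\sqrt{\bar N_*}\rceil$, so that $q+2\le\bar N_*$. Use
Lemmas~\ref{lem:sep}(a) and~\ref{lem:net} with $\sigma=|\cdot|$ and
\[
\beta^2a_\ell^2=\lambda_\ell(\bar N_\ell-q-2).
\]
Draw the $y_i$ independently and uniformly from the standard basis of $\R^q$.
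Every resulting network satisfies the constraints.

Each output coordinate of a competitor $g$ is a ReLU network on $\R^2$ with
widths at most $2\ms_\ell$, because $|u|=\relu(u)+\relu(-u)$. By (F1), these
functions have pseudo-dimension at most some $V$ independent of $n$. Apply
Lemma~\ref{lem:labels} with $\pi=1/q$ to each of the first $q$ outputs. For some
choice of labels, every $g$ has squared error at least
$\beta^2t_{L-1}^2(1-1/q-Cq\sqrt{V/n})$ on these outputs. The values of the other
$n$ outputs of $g$ form a matrix of rank at most $\ms_L+1$. By the Eckart--Young
theorem they contribute at least $\beta^2a_L^2(1-(\ms_L+1)/n)$. Letting
$n\to\infty$ gives
\[
\mathcal E\ge\Big(1-\frac1q\Big)\sum_{\ell=2}^L\lambda_\ell(\bar N_\ell-q-2)
\ge\Big(1-\frac1q-\frac{q+2}{\bar N_*}\Big)\Delta
\ge\Big(1-\frac3{\sqrt{\bar N_*}}\Big)\Delta .
\]

\noindent\textbf{Part (ii).}
Let $p$ be the least even integer greater than $a$, and let
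$k=\lfloor N/(4p)\rfloor$. Use Lemma~\ref{lem:sep}(b), padding the inputs with
zeros to dimension $N$. Apply Lemma~\ref{lem:net} with $\sigma=\relu$, $q=1$,
$y_i\in\{0,1\}$, $a_L=0$ and
\[
a_\ell^2=\min\{1/(L-2),\ \lambda N/4\}\qquad(2\le\ell<L),
\]
and keep only the first output. Then $t_L\le1$ and
$N_\ell(\lambda)\le N/4+1+N/2\le N$ for $N\ge4$. The output is $vy_i$, where
\[
v^2=\frac{\beta^2}4\min\Big\{1,\frac{(L-2)\lambda N}4\Big\}
\ge\frac{\beta^2}{48}\min\{1,L\lambda N\}.
\]
Since $N^a/k^p\to0$, we can choose $N_0$ so that Lemma~\ref{lem:labels} with
$\pi=1/2$ gives labels with $\inf_g\|\fh-g\|_n^2\ge v^2/8$, and so that
$k^p\ge2N^a$. As $\beta$ depends only on $a$, the proof is complete. \qed

\begin{proof}[Proof of Proposition \ref{prop:bias}]
In the construction of part (ii), let $(x,y)$ be uniform on the $k^p\ge2n$ pairs
$(x_i,vy_i)$. By Lemma~\ref{lem:net}, every sample is interpolated by an
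admissible network. Choose the $y_i$ by independent fair coin flips. At least
half of the points are unobserved, and on each of them any estimator has
expected absolute error at least $v/2$. So some fixed labeling has
$\EE|y-g(x)|\ge v/4$.
\end{proof}

\section{Proof of Theorem \ref{thm:gen}}\label{app:gen}
For every $g$, the Lipschitz property and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:train}
\widehat\Psi(\clip g)\le\widehat\Psi(\clip\fh)+\rho\|\fh-g\|_n .
\end{equation}

\subsection{The network $\fs$}
Under Assumption~\ref{ass:gen}, $\eta$ is linear on each half-line. Fix the
widths. By (F1), (F2), contraction and McDiarmid's inequality, with probability
at least $1-e^{-t'}$ all networks $g$ with at most these widths satisfy
\[
\Psi(\clip g)-\widehat\Psi(\clip g)\le
C\rho M\sqrt{SL\log(S)/n}+B_\psi\sqrt{t'/(2n)} .
\]
Take $t'=t+\sum_{\ell=2}^L\ms_\ell\le t+S$ and a union bound over the widths.
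The total failure probability is at most $e^{-t}$. Now apply \eqref{eq:train}
and Theorem~\ref{thm:main}.

\subsection{The network $f^\flat$}
The least-squares weights of $\fs$ can be large, so we round the values of the
nodes at a few sample points. This gives a sample compression scheme in the
sense of \cite{lw}. Put
\[
Q=\lceil n^{5/2}L(1+\Gamma/M)\rceil,\qquad\epsilon=n^{3/2}/Q,
\qquad\text{so that}\quad L\epsilon(M+\Gamma)\le M/n .
\]

\noindent\textbf{Construction.}
Run the algorithm, but round each $\widetilde F_\ell$, $1\le\ell\le L$, as soon
as it is formed. Let $\chi_1(x)=(1,x)$. For $\ell\ge2$, let
$\chi_\ell=(1,(\widetilde\phi_{\ell,j}/v_j)_{j\in J_\ell})$, where $v_j$ is the
scale given to node $j$ in the preceding rounding. Each coordinate of
$\widetilde F_\ell$ is linear in $\chi_\ell$.

Choose $I_\ell\subset\{1,\dots,n\}$ so that the vectors $\chi_\ell(x_i)$,
$i\in I_\ell$, are linearly independent and express every $\chi_\ell(x_{i'})$
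with coefficients in $[-2,2]$. A basis of maximal volume has this property by
Cramer's rule, and a suitable basis can be found in polynomial time \cite{ak}.
Note that $|I_\ell|\le\min\{n,\ms_\ell+1\}$.

Give a coordinate $z$ of $\widetilde F_\ell$ the scale $v=\max_i|z(x_i)|$ if
$\ell<L$. If $\ell=L$, let $v$ be the least positive integer multiple of $M$
that is at least this maximum. If $v=0$, replace $z$ by zero; such a node is
never selected, because $\eta(0)=0$. Otherwise, round $z(x_i)/v$ to the nearest
multiple of $1/Q$ for each $i\in I_\ell$. Let $w$ be the least-norm vector for
which $w^\top\chi_\ell$ takes these rounded values, and replace $z$ by
$v\,w^\top\chi_\ell$. The final function is $f^\flat$.

\medskip\noindent\textbf{Approximation error.}
Rounding changes $z$ by at most $nv/Q$ at every sample point. So it changes
$\widetilde F_\ell$ by at most $\epsilon\|\widetilde F_\ell\|_n$ in empirical
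norm, with an extra $\epsilon M$ if $\ell=L$. Let $d_\ell$ and $d'_\ell$ be the
distances to $F_\ell$ before and after rounding. By \eqref{eq:step},
\[
d_1=0,\qquad
d_\ell^2\le\gamma_\ell(d'_{\ell-1})^2+c_\ell\lambda_\ell N'_\ell,\qquad
d'_\ell\le(1+\epsilon)d_\ell+\epsilon\|F_\ell\|_n+\epsilon M\mathbf 1\{\ell=L\}.
\]
Define $\delta_1=0$, $\Gamma_1=\|F_1\|_n$ and
\[
\delta_\ell^2=\gamma_\ell\delta_{\ell-1}^2+c_\ell\lambda_\ell N'_\ell,\qquad
\Gamma_\ell=\sqrt{\gamma_\ell}\,\Gamma_{\ell-1}+\|F_\ell\|_n .
\]
Then $\delta_L=\delta$ and $\delta+\Gamma_L=\Gamma$. Induction and the triangle
inequality in $\R^2$ show that $d_\ell$ and $d'_\ell$ are at most
$(1+\epsilon)^\ell(\delta_\ell+\epsilon\Gamma_\ell)
+\epsilon M\mathbf 1\{\ell=L\}$. Since
$(1+\epsilon)^L\le1+2L\epsilon\le3$, we obtain
\begin{equation}\label{eq:round}
\max\{d_L,d'_L\}\le\delta+2L\epsilon(\Gamma+M)\le\delta+2M/n .
\end{equation}
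In particular, the output scale satisfies
$v/M\le1+\sqrt n(\Gamma/M+2)\le3Q$.

\medskip\noindent\textbf{Estimation error.}
By homogeneity, the entries of $\chi_{\ell+1}$ after the first are
$\eta(w^\top\chi_\ell)$, so they do not involve the scales of the hidden nodes.
Thus $f^\flat$ can be decoded, layer by layer, from the inputs indexed by
$I=\bigcup_\ell I_\ell$ and a list of integers. The list holds $Q$, the sizes of
the sets $J_\ell$ and $I_\ell$, the elements of each $I_\ell$, the rounded
numerators of the retained nodes and of the output, and the output's $v/M$. It
has at most $5S$ entries, each of absolute value at most $3Q$, and $|I|\le S$.

Give a list $(k_1,\dots,k_T)$ the weight
$\varpi=\prod_{j=1}^T\{8(1+|k_j|)^2\}^{-1}$. The weights of all nonempty lists
sum to less than $1$, and our list has $\log(1/\varpi)\le CS\Lambda$. For a
fixed list, the decoded function $g$ is independent of the observations outside
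$I$ (set $g=0$ if decoding fails). The average loss on those observations is at
most $\widehat\Psi(\clip g)+B_\psi|I|/n$. By Hoeffding's inequality and a union
bound, with probability at least $1-e^{-t}$ all lists with $|I|\le n/2$ satisfy
\[
\Psi(\clip g)\le\widehat\Psi(\clip g)+B_\psi\frac{|I|}n
+B_\psi\sqrt{\frac{t+\log(1/\varpi)}n}.
\]
If $S\le n/2$, combine this with \eqref{eq:train} and \eqref{eq:round}. If
$S>n/2$, the assertion follows from $\Psi\le B_\psi$. Intersecting this event
with the one for $\fs$ completes the proof. \qed

\end{document}
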